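# A Short Proof of the Lifting Theorem for Ground Literals in Database Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several databases are combined into one, a constraint satisfied by all of them may be lost. Belardinelli and Grandi proved that unanimous and grounded aggregators preserve all ground literals, and that the converse holds when every element of the domain is named by a constant. We obtain both statements at once by computing a single set, that of the facts on which the outcome contradicts every agent. The computation characterises the aggregators that preserve ground literals for any set of constants. For schemas without nullary relations, we also replace the two structural inductions behind their results on queries built from atoms, disjunction and existential quantification by one normal form.

## 1 Introduction

A recurring question in social choice theory is whether a property shared by the opinions of all agents survives their aggregation. It has been studied for yes/no ballots [9], for graphs [8], and for relations of higher arity [6]. Belardinelli and Grandi [4] raised it for relational databases, where the properties of interest are integrity constraints and answers to queries.

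Their paper has one theorem that characterises a class of aggregators by the constraints they preserve, and we take it as the main result [4, Theorem 8]. It states that unanimity and groundedness guarantee the lifting of ground literals, and that the two axioms are also necessary if all elements of the domain are constants. The original proof consists of four implications, one for each axiom and direction. Two are written out and two are left to analogy.

**Our Contribution.** We call a fact *overruled* when the outcome disagrees about it with every agent. The violations of the two axioms are exactly the overruled facts, and the literals that fail to be lifted correspond exactly to the overruled facts that the language can name. This proves the whole theorem, with no separate argument for the converse or for negative literals. It also gives a necessary and sufficient condition for every set of constants. The original proof is already elementary, so the gain is one of economy rather than a new technique.

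The saving is larger for queries. Assuming that all arities are positive, we show that a query built from atoms by $\lor$ and $\exists$ either accepts a given tuple in every database, or accepts it exactly when the database meets a fixed set of facts. Lemmas 13 and 15 of [4], proved there by two separate inductions, then take one line each. No result from the literature is used in our proofs.

**Related Work.** The theorem appears earlier in the preprint [3, Theorems 10 and 11, Corollary 12], again with the axioms and directions treated separately. These are the only proofs of it that we know. Its propositional ancestor is due to Grandi and Endriss [9, Theorem 10], whose unanimity axiom covers both acceptance and rejection.

The ingredients we use are familiar. Requiring the outcome to side with some agent on each issue is known as *supportiveness* or *conservativeness* [7, 10], and the reading of groundedness as unanimity about rejection is explicit in [6]. Viewing a database as a set of facts is standard [1]. Our treatment of queries is close to an observation of Ameloot et al. [2]: a conjunctive query can be evaluated separately on the parts of a distributed database if the facts needed by each valuation occur together in some part. Berger et al. [5] characterise the first-order queries that commute with domain-disjoint unions, whereas the unions considered here are arbitrary.

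**Structure of the Paper.** Sections 2 and 3 recall the framework of [4]. The main theorem is proved in Section 4, and queries are treated in Section 5. Section 6 sums up.

## 2 Preliminaries on Databases

We fix a countable domain $\mathcal U$ and a *schema* $\mathcal D$, that is, a finite set of relation symbols with arities.

**Definition 1 (Facts and Instances).** A *fact* is an expression $P(u_1,\dots,u_q)$, where $P\in\mathcal D$ has arity $q$ and the *entries* $u_1,\dots,u_q$ belong to $\mathcal U$. An *instance* $D$ is a finite set of facts. Its *active domain* $\mathit{adom}(D)$ is the set of entries of its facts.

The notation of [4] is recovered by putting $D(P)=\{\vec u\mid P(\vec u)\in D\}$.

We also fix a set $\mathit{Con}\subseteq\mathcal U$ of *constants*, each denoting itself. First-order formulas are built from relational atoms $P(t_1,\dots,t_q)$ and equality atoms $t=t'$, whose terms are variables or constants. An *assignment* $\sigma$ maps variables to $\mathcal U$. Satisfaction $(D,\sigma)\models\varphi$ is defined as usual, with quantifiers ranging over $\mathit{adom}(D)$. For sentences we omit $\sigma$.

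**Definition 2 (Ground Literals).** A fact is *named* if all its entries are in $\mathit{Con}$. The set $\mathit{lit}$ of *ground literals* consists of the sentences $a$ and $\neg a$, for all named facts $a$.

Thus a named fact $a$ is true in $D$ iff $a\in D$.

## 3 Aggregators and Axioms

Throughout, $i$ ranges over $n\geq 1$ agents. A *profile* is a tuple $\vec D=(D_1,\dots,D_n)$ of instances, and an *aggregator* $F$ maps each profile to an instance $F(\vec D)$. Basic examples are the *union rule* $\bigcup_i D_i$ and the *intersection rule* $\bigcap_i D_i$. We need two axioms, each required at all profiles.

**Unanimity ($U$):** $\bigcap_i D_i\subseteq F(\vec D)$.

**Groundedness ($G$):** $F(\vec D)\subseteq\bigcup_i D_i$.

**Definition 3 (Overruled Facts).** Writing $\triangle$ for symmetric difference, we say that $F$ *overrules* at $\vec D$ the facts in
$$O_F(\vec D)=\bigcap_i\bigl(D_i\mathbin{\triangle}F(\vec D)\bigr).$$

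**Example 1.** Let $D_1=\{P(u),P(v)\}$ and $D_2=\{P(u)\}$, and let the outcome be $\{P(v),P(w)\}$, with $u,v,w$ distinct. The overruled facts are $P(u)$ and $P(w)$. On $P(v)$ the outcome sides with agent 1. ■

## 4 Collective Rationality

**Definition 4 (Collective Rationality).** A sentence is *lost* by $F$ at $\vec D$ if it is true in every $D_i$ and false in $F(\vec D)$. The aggregator *lifts* the sentence if it loses it at no profile. It is *collectively rational* with respect to a set of sentences if it lifts each of them.

The final assertion of the next result is Theorem 8 of [4].

**Theorem 1.** *For every schema, every $\mathit{Con}\subseteq\mathcal U$, and every aggregator $F$:*

1. *$F$ satisfies $U$ and $G$ iff it never overrules a fact.*
2. *$F$ is collectively rational with respect to $\mathit{lit}$ iff it never overrules a named fact.*

*Hence $U$ and $G$ together imply collective rationality with respect to $\mathit{lit}$, and they are equivalent to it if $\mathit{Con}=\mathcal U$.*

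*Proof.* Fix a profile $\vec D$ and let $E=F(\vec D)$. Splitting the overruled facts into those outside and inside $E$ gives
$$O_F(\vec D)=\Bigl(\bigcap_i D_i\Bigr)\setminus E\;\;\cup\;\; E\setminus\Bigl(\bigcup_i D_i\Bigr).$$
Axioms $U$ and $G$ say that these two parts are always empty, which proves (1).

For a named fact $a$, exactly one of $a$ and $\neg a$ is false in $E$. That literal is lost iff every $D_i$ disagrees with $E$ on $a$, that is, iff $a\in O_F(\vec D)$. This proves (2). The final assertion follows, since all facts are named when $\mathit{Con}=\mathcal U$. ∎

The theorem also shows that the hypothesis on constants cannot be weakened.

**Example 2.** Suppose that $\mathit{Con}\neq\mathcal U$ and that some symbol has positive arity. Choose a fact $b$ that is not named, and put $F(\vec D)=D_1\mathbin{\triangle}\{b\}$. Only $b$ can be overruled, so $F$ lifts every ground literal. Yet $F$ violates $U$ when all agents submit $\{b\}$, and it violates $G$ when they all submit $\emptyset$. ■

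For completeness we include the only other theorem of [4], its Theorem 9, and make explicit its dependence on the constants. An aggregator is a *generalised dictatorship* if $F(\vec D)\in\{D_1,\dots,D_n\}$ at every profile. We claim no simplification here. The first two arguments below are those of [4], and the third adapts the propositional result [9, Theorem 16].

**Proposition 2.** *Generalised dictatorships lift all sentences. The converse fails if some symbol has positive arity and $|\mathcal U\setminus\mathit{Con}|\geq2$. It holds if $\mathit{Con}=\mathcal U$.*

*Proof.* A sentence true in all inputs is true in whichever input is selected.

Next, let $\rho$ exchange two elements $u,v\notin\mathit{Con}$. The rule $F(\vec D)=\rho(D_1)$ lifts all sentences, because $\rho$ is an isomorphism fixing the constants. However, it returns $\{P(v,\dots,v)\}$ when all agents submit $\{P(u,\dots,u)\}$, where $P$ has positive arity.

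Finally, let $\mathit{Con}=\mathcal U$ and suppose that $F(\vec D)$ differs from every $D_i$. For each $i$ choose a ground literal $\ell_i$ true in $D_i$ and false in $F(\vec D)$. Then $\bigvee_i\ell_i$ is lost. ∎

## 5 Aggregation and Query Answering

For a formula $\varphi$ with free variables $\vec x$, the *answer* on $D$ is
$$\mathit{ans}(D,\varphi)=\{\sigma(\vec x)\mid (D,\sigma)\models\varphi\}.$$
As in [4], the language $\mathcal L^+_\exists$ is generated from relational and equality atoms by $\lor$ and $\exists$, and $\mathcal L^+_\forall$ is generated from them by $\land$ and $\forall$. Note that $\mathcal L^+_\exists$ has no conjunction.

**Definition 5 (Clause).** A property of instances is a *clause* if it holds of all instances, or if there is a set $W$ of facts, possibly empty or infinite, such that it holds of $D$ iff $D\cap W\neq\emptyset$.

**Lemma 3.** *Suppose that all arities are positive. For every $\varphi\in\mathcal L^+_\exists$ and every assignment $\sigma$, the property $(D,\sigma)\models\varphi$ of $D$ is a clause.*

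*Proof.* A disjunction of clauses is a clause, and $\exists$ distributes over $\lor$. So we may assume that $\varphi=\exists y_1\dots\exists y_k\,\alpha$, with $\alpha$ an atom and $k\geq 0$. If $\varphi$ is an unquantified equality, its truth does not depend on $D$ and we are done.

Otherwise let $W=\{a\mid(\{a\},\sigma)\models\varphi\}$. Witnesses for $y_1,\dots,y_k$ remain witnesses when facts are added, so every instance meeting $W$ satisfies $\varphi$ under $\sigma$. Conversely, suppose that $(D,\sigma)\models\varphi$, and fix witnesses in $\mathit{adom}(D)$.

- If $\alpha$ is relational, let $a\in D$ be the fact it denotes. Reassign each $y_j$ not occurring in $\alpha$ to an entry of $a$, which exists because arities are positive.
- If $\alpha$ is an equality, let $u$ be the value of some $y_j$, chosen to occur in $\alpha$ if possible. Take a fact $a\in D$ with entry $u$, and reassign all of $y_1,\dots,y_k$ to $u$.

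In both cases the terms of $\alpha$ keep their values, and all witnesses are now entries of $a$. Hence $a\in D\cap W$. ∎

The two parts of the next theorem are Lemmas 13 and 15 of [4].

**Theorem 4.** *Suppose that all arities are positive. For every $\varphi\in\mathcal L^+_\exists$ and every profile $\vec D$:*

1. $\mathit{ans}(\bigcup_i D_i,\varphi)=\bigcup_i\mathit{ans}(D_i,\varphi)$.
2. *If $F$ is grounded, then $\mathit{ans}(F(\vec D),\varphi)\subseteq\bigcup_i\mathit{ans}(D_i,\varphi)$.*

*Proof.* Fix $\sigma$ and apply Lemma 3. If the clause holds of all instances, then $\sigma(\vec x)$ belongs to all the answers. Otherwise, $\bigcup_i D_i$ meets $W$ iff some $D_i$ does, which gives (1). A subset of $\bigcup_i D_i$ meets $W$ only if some $D_i$ does, which gives (2). ∎

This argument also closes a small gap. Both inductions in [4] assume that a value of $x$ satisfying a positive formula in $D_i$ lies in $\mathit{adom}(D_i)$. This fails for $P(y)\lor Q(x)$ whenever the first disjunct is true. The reassignment of witnesses in Lemma 3 covers such cases.

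Positive arities are not explicitly required in [4], but both statements need the assumption.

**Example 3.** Let $Z$ be nullary, $D_1=\{Z\}$ and $D_2=\{Q(u)\}$. The sentence $\exists x\,(Z\lor P(x))$ is false in $D_1$, whose active domain is empty, and it is false in $D_2$. It is true in $D_1\cup D_2$. Since the union rule is grounded, both parts of Theorem 4 fail. ■

For the universal fragment, Lemma 14 of [4] asserts that every unanimous aggregator keeps the answers common to all agents. This is too general. For $u\neq v$, the sentence $\forall x\forall y\,P(x,y)$ holds in $\{P(u,u)\}$ and in $\{P(v,v)\}$, but not in their union. A condition on active domains repairs the statement, and the intersection rule always satisfies it.

**Proposition 5.** *Let $F$ be unanimous, and let $\vec D$ be a profile with $\mathit{adom}(F(\vec D))\subseteq\bigcap_i\mathit{adom}(D_i)$. Then $\bigcap_i\mathit{ans}(D_i,\varphi)\subseteq\mathit{ans}(F(\vec D),\varphi)$ for every $\varphi\in\mathcal L^+_\forall$.*

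*Proof.* As $\forall$ distributes over $\land$, it suffices to treat $\varphi=\forall\vec y\,\alpha$ with $\alpha$ an atom. Suppose that $(D_i,\sigma)\models\varphi$ for all $i$, and give $\vec y$ any values in $\mathit{adom}(F(\vec D))$. These values lie in every $\mathit{adom}(D_i)$, so $\alpha$ is true in every $D_i$. If $\alpha$ is relational, it is true in $F(\vec D)$ by $U$. If it is an equality, its truth does not depend on the instance. ∎

## 6 Conclusions

The lifting theorem for ground literals follows from two descriptions of the overruled facts, one through the axioms and one through the literals that are lost. The hypothesis $\mathit{Con}=\mathcal U$ serves only to make every fact expressible. When all arities are positive, reasoning about single facts also yields the results of [4] on $\mathcal L^+_\exists$.

We have not addressed the statements of [4] on functional, value and referential constraints, nor those on query answering under the merge and average voter rules. They are separate from the main theorem, and our proofs do not depend on them.
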